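# Counting the controls with trivial critical cone in the sparse optimal control of a phase field tumor growth model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sprekels and Tröltzsch studied the sparse optimal control of a viscous Cahn–Hilliard tumor model with logarithmic potential. They showed that a stationary control is a strict local minimizer if the Hessian is positive on a small critical cone. We determine how many controls can pass this test in its strongest form, in which the cone is $\{0\}$. If $b_3\le1$ is the Tikhonov parameter, there are at most $\exp(Cb_3^{-5/6})$ of them. The bound improves to $\exp(Cb_3^{-5/8})$ if the proliferation function is constant and there is no terminal cost.

Suppose that the nonlinearities and the distributed target are smooth, and that the untreated state and its adjoint satisfy three explicit inequalities, which we verify for certain tumor eradication problems. Then the respective bound is attained, up to the value of $C$, by suitable bounded measurable drug efficacy functions $h(x,t)$. Moreover, one fixed $h$ attains it for all small $b_3$, up to a logarithmic factor in the exponent. All the local minimizers constructed miss the optimal cost by a fixed amount.

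**Key words:** Optimal control, tumor growth models, sparsity, critical cone, nonglobal local minimizers, metric entropy

**MSC2020 Subject Classification:** 49K20, 49K40, 49J20, 35K57, 41A46.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain, let $\alpha,\beta,\chi,T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. We study the following problem from [17].

**(CP)** Minimize

$$
J=\frac{b_1}2\iint_Q|\varphi-\widehat\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi_\Omega|^2+\frac{b_3}2\iint_Q|\mathbf u|^2+\kappa\iint_Q(|u_1|+|u_2|)\tag{1.1}
$$

subject to

$$
\begin{aligned}
&\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma&&\text{in }Q,\\
&\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(x,t)u_1&&\text{in }Q,\\
&\partial_t\sigma-\Delta\sigma+\chi\Delta\varphi=-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2&&\text{in }Q,\\
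&\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=\partial_{\mathbf n}\sigma=0&&\text{on }\Sigma,\\
&(\varphi,\mu,\sigma)(0)=(\varphi_0,\mu_0,\sigma_0)&&\text{in }\Omega,
\end{aligned}\tag{1.2}
$$

and to $\mathbf u=(u_1,u_2)\in\mathcal U_{\rm ad}:=\{\mathbf u\in L^\infty(Q)^2:\underline u_i\le u_i\le\overline u_i\text{ a.e.},\ i=1,2\}$.

Here $\varphi$ is the tumor fraction, $\mu$ its chemical potential, and $\sigma$ a nutrient concentration. The function $P$ describes proliferation. The control $u_1$ is the dose of a cytotoxic drug with efficacy $h$, and $u_2$ acts on the nutrient. The standard potential is

$$
F(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)+k(1-s^2).\tag{1.3}
$$

Second-order conditions for this system were first derived in [8], without the $L^1$ term. Sprekels and Tröltzsch [17] included this term, using the methods of [5, 6], and aimed at a critical cone that is as small as possible. Their Theorem 3.6 gives local quadratic growth at every stationary control whose Hessian is positive on the cone. In the extreme case of [17, Rem. 3.5], the cone is $\{\mathbf 0\}$. We call such stationary controls *rigid*. A rigid control passes every positivity test on the cone, so rigid controls limit what any refinement of such a test can certify.

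Less is known about global questions. For semilinear elliptic problems, a stationary control with a small adjoint state is globally optimal [1]. Pighin [14] found targets with two global minimizers, and targets with nonglobal local minimizers. Christof and Hafemeyer [7] obtained nonuniqueness for suitable targets in a general class of nonlinear problems. The landscape of an elliptic control problem is studied in [10]. We know of no earlier bound, from above or below, for the number of local minimizers of (CP).

Let $N(h,b_3)$ be the number of rigid controls, where $0\le h\le\overline h$ for a fixed $\overline h>0$. Put $n=8$ if $P$ is constant and $b_2=0$, and $n=6$ otherwise. Under the assumptions of [17], we show in Theorem 3.2 that

$$
N(h,b_3)\le\exp\big(Cb_3^{-5/n}\big)\qquad\text{for all such }h\text{ and }0<b_3\le1 .
$$

The main result, Theorem 3.5, needs the additional assumption (L) of Section 3.3. It consists of smoothness of $F,P,\widehat\varphi_Q$ and three inequalities for the untreated state and its adjoint. Under (L), the upper bound is sharp up to the constant if $h$ may depend on $b_3$. There is also a *single* $h$ for which

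$$
\frac{b_3^{-5/n}}{\ln(1/b_3)}\le\ln N(h,b_3)\le Cb_3^{-5/n}\qquad\text{for all sufficiently small }b_3 .\tag{1.4}
$$

The cost of each control counted in the lower bounds exceeds the minimum by at least a positive constant independent of $b_3$. Only $h$ is constructed, and all other data are prescribed. The function $h$ is bounded and measurable, as in [17], and has a fine structure. We prove no lower bound for $h\equiv1$.

The exponents have a simple origin. The parabolic dimension of $Q$ is 5. The adjoint variables that determine the control are three heat equations away from the control, or four if $P$ is constant, and each heat equation gains two derivatives.

Several ideas in the proofs are classical. We use entropy estimates of Birman–Solomyak type [4], packings by signed bumps [12], two-scale expansions [3], and rapidly oscillating controls [18]. Weakly coupled bistable cells are a known source of many equilibria in lattice systems [2, 13]. The work here lies in producing such cells in the nonlocal optimality system of (CP), and in fitting infinitely many scales of them into one coefficient $h$.

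Section 2 collects the assumptions and the stability estimates. Section 3 contains the upper and lower bounds. Auxiliary results are proved in the Appendix.

We write $\|\cdot\|_s$ for the norm of $L^s(Q)$ and of its powers, $f^\pm:=\max\{\pm f,0\}$, $V:=H^1(\Omega)$, and

$$
Z_s:=\{f\in W^{1,s}(0,T;L^s(\Omega))\cap L^s(0,T;W^{2,s}(\Omega)):\ \partial_{\mathbf n}f=0\text{ on }\Sigma\}.
$$

We use that $Z_2\subset C^0([0,T];V)\subset L^6(Q)$ continuously and that $Z_3\subset C^0(\overline Q)$ compactly. The letters $c,C$ stand for positive constants that may change from line to line. They never depend on $h$ or $b_3$.

## 2 General setting and properties of the state and adjoint systems

The following assumptions, taken from [17], are in force throughout.

- **(A1)** $\alpha,\beta,\chi,b_3,\kappa>0$ and $b_1,b_2\ge0$.
- **(A2)** $F=F_1+F_2$. The function $F_2\in C^5(\mathbb R)$ has a Lipschitz derivative. The function $F_1:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and $C^5$ on $(-1,1)$, with $F_1(0)=0$ and $F_1'(s)\to\pm\infty$ as $s\to\pm1$.
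- **(A3)** $P\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ is nonnegative, and $h$ is measurable with $0\le h\le\overline h$.
- **(A4)** $\mu_0,\sigma_0\in V\cap L^\infty(\Omega)$, $\varphi_0\in H^2(\Omega)$, $\partial_{\mathbf n}\varphi_0=0$, and $\max|\varphi_0|<1$.
- **(A5)** The bounds are constants with $\underline u_i<0<\overline u_i$.
- **(A6)** $\widehat\varphi_Q\in L^2(Q)$ and $\widehat\varphi_\Omega\in V$.

All data except $h$ and $b_3$ are fixed. For $y=(\varphi,\mu,\sigma)$, put

$$
\mathcal Ay:=\begin{pmatrix}\beta\partial_t\varphi-\Delta\varphi\\ \alpha\partial_t\mu+\partial_t\varphi-\Delta\mu\\ \partial_t\sigma-\Delta\sigma+\chi\Delta\varphi\end{pmatrix},\qquad
\mathbf f(y):=\begin{pmatrix}\mu+\chi\sigma-F'(\varphi)\\ P(\varphi)(\sigma+\chi(1-\varphi)-\mu)\\ -P(\varphi)(\sigma+\chi(1-\varphi)-\mu)\end{pmatrix}.
$$

The state equations then read $\mathcal Ay=\mathbf f(y)+(0,-v,u_2)$ with $v=hu_1$. We call $\mathbf v=(v,u_2)$ the *source*. We consider all sources with

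$$
\|\mathbf v\|_\infty\le R:=2+(1+\overline h)\sum_{i=1,2}(\overline u_i-\underline u_i).
$$

For $\psi=(q,p,r)$, let $\mathcal H(y,\psi):=\psi\cdot\mathbf f(y)+\frac{b_1}2|\varphi-\widehat\varphi_Q|^2$. The adjoint system of [17] is

$$
\mathcal A^*\psi:=\begin{pmatrix}-\beta\partial_tq-\Delta q-\partial_tp+\chi\Delta r\\ -\alpha\partial_tp-\Delta p\\ -\partial_tr-\Delta r\end{pmatrix}=\mathcal H_y(y,\psi),\qquad
\psi(T)=\Big(\frac{b_2}\beta(\varphi(T)-\widehat\varphi_\Omega),0,0\Big),\tag{2.1}
$$

with homogeneous Neumann conditions. Its last two right-hand sides are $q-P(\varphi)(p-r)$ and $\chi q+P(\varphi)(p-r)$.

Let $\mathcal G(\mathbf v)$ be the sum of the first two terms in (1.1). We quote the following facts from [17, Thm. 2.2, (3.14), Sect. 3.1] and [8], applied with efficacy $1$.

**Theorem 2.1.** *For $\|\mathbf v\|_\infty\le R$, the state system has a unique strong solution and (2.1) has a unique weak solution. Uniformly in $\mathbf v$, the functions $\varphi,\mu,\sigma,p,r$ are bounded in $Z_2\cap L^\infty(Q)$, the function $q$ is bounded in $H^1(0,T;V^*)\cap L^2(0,T;V)$, and $\varphi$ takes its values in a compact subset of $(-1,1)$. The functional $\mathcal G$ is continuously differentiable with respect to the $L^\infty$ norm, with gradient $(-p,r)$.*

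We write $y[\mathbf v]$, $p[\mathbf v]$, and so on for these solutions, and we abbreviate $(v,0)$ by $v$.

**Lemma 2.2.** *Let $D_0,D_1$ be constant square matrices with positive diagonal entries, both lower or both upper triangular. Let $B$ be a bounded measurable matrix function, $f\in L^2(Q)$ and $y_0\in V$. Then the problem*

$$
D_0\partial_ty-D_1\Delta y=By+f,\qquad y(0)=y_0,
$$

*has a unique solution with components in $Z_2$, and $\|y\|_{Z_2}\le C(\|f\|_2+\|y_0\|_V)$. If $y_0=0$ and $f\in L^3(Q)$, then $\|y\|_{Z_3}\le C\|f\|_3$. The constants depend on $B$ only through a bound for $\|B\|_\infty$.*

*Proof.* For $B=0$, solve the equations in their triangular order, using maximal $L^s$ regularity for the Neumann heat equation [9]. For general $B$ and $s=2$, Picard iteration and Gronwall's lemma give the claim. Since $Z_2\subset L^3(Q)$, the last estimate follows by treating $By$ as a given right-hand side. ∎

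The lemma also applies backward in time. The first equation in (2.1) thus shows that $q$ is uniformly bounded in $Z_2$. The other two then show that $p,r$ are uniformly bounded in $Z_3$.

**Lemma 2.3.** *Let $\delta$ denote the difference between the quantities belonging to two sources. Then $\|\delta y\|_{Z_3}\le C\|\delta\mathbf v\|_3$, and*

$$
\|(\delta\varphi,\delta q)\|_{Z_2}\le C\|(\delta\mu,\delta\sigma)\|_3,\qquad \|(\delta p,\delta r)\|_{Z_3}\le C\|(\delta\varphi,\delta q)\|_3.\tag{2.2}
$$

*In particular, $\|(\delta p,\delta r)\|_\infty\le C\|\delta\mathbf v\|_3$. If $n=8$, then also*

$$
\|\delta q\|_{Z_2}\le C\|\delta\varphi\|_3,\qquad\|(\delta p,\delta r)\|_{Z_3}\le C\|\delta q\|_3,\qquad\|\delta q\|_\infty\le C\|\delta\mathbf v\|_3.\tag{2.3}
$$

*Proof.* Let $(y_i,\psi_i)$, $i=1,2$, be the two solutions. By Theorem 2.1, $\mathbf f(y_1)-\mathbf f(y_2)=B\,\delta y$ with bounded $B$. Lemma 2.2, applied to the state system and then to its first equation alone, gives the estimates for $\delta y$ and $\delta\varphi$.

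Next, $\mathcal A^*\delta\psi=\mathbf f'(y_1)^\top\delta\psi+f$, where $f:=\mathcal H_y(y_1,\psi_2)-\mathcal H_y(y_2,\psi_2)$ satisfies

$$
|f_1|\le C(1+|q_2|)|\delta\varphi|+C(|\delta\mu|+|\delta\sigma|),\qquad|f_2|+|f_3|\le C|\delta\varphi|.
$$

We have $\|q_2\,\delta\varphi\|_2\le\|q_2\|_6\|\delta\varphi\|_3$ and $\|\delta\psi(T)\|_V\le Cb_2\|\delta\varphi\|_{Z_2}$. Lemma 2.2 now gives the bound for $\delta q$ in (2.2). Applied to the last two equations, it gives the bound for $(\delta p,\delta r)$.

If $n=8$, then $f_2=f_3=0$, $\delta\psi(T)=0$, and $\delta\mu,\delta\sigma$ do not occur in $f_1$. This yields the first two estimates in (2.3). The third follows from $\|f_1\|_3\le C\|\delta\varphi\|_\infty$. ∎

**Lemma 2.4.** *(i) If $\|v_j\|_\infty\le R$ and $v_j\to v$ weakly-star, then $p[v_j]\to p[v]$ uniformly and $\mathcal G(v_j)\to\mathcal G(v)$.*

*(ii) For small $\|v\|_3$, the map $v\mapsto p[v]$ is the restriction of a $C^1$ map from a neighborhood of $0$ in $L^3(Q)$ into $C^0(\overline Q)$.*

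*Proof.* (i) The differences $y[v_j]-y[v]$ are bounded in $Z_3$, hence precompact in $C^0(\overline Q)$. Passing to the limit in the equations and using the uniqueness in Lemma 2.2, we see that every limit point is zero. Both claims follow, the first by (2.2).

(ii) Apply the implicit function theorem to the equations for $y-y[0]\in Z_3^3$ and $\psi-\psi[0]\in Z_2\times Z_3^2$. The equation for $q$ is posed in $L^2(Q)$, its terminal condition in $V$, and the other equations in $L^3(Q)$ with zero initial or terminal values. The nonlinear terms are $C^1$ because $Z_3\subset L^\infty(Q)$, $Z_2\subset L^3(Q)$, and $\mathcal H_y$ is affine in $\psi$. The linearization is inverted by Lemma 2.2, first for $y$ and then for $\psi$. By Lemma 2.3, the implicit function agrees with the solution from Theorem 2.1 when $\|v\|_3$ is small. ∎

## 3 The optimal control problem

### 3.1 Stationary and rigid controls

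Let $\widehat J$ be the reduced cost functional and $\widehat J'(\mathbf u;\mathbf d)$ its directional derivative, extended to $\mathbf d\in L^2(Q)^2$. A control $\mathbf u\in\mathcal U_{\rm ad}$ is *stationary* if it satisfies the first-order condition of [17, Thm. 3.2]. Equivalently, almost everywhere,

$$
u_1=\operatorname*{argmin}_{\underline u_1\le s\le\overline u_1}\Big(\frac{b_3}2s^2+\kappa|s|-hps\Big),\qquad
u_2=\operatorname*{argmin}_{\underline u_2\le s\le\overline u_2}\Big(\frac{b_3}2s^2+\kappa|s|+rs\Big).\tag{3.1}
$$

A direction $\mathbf d$ is *feasible* if $d_i\ge0$ where $u_i=\underline u_i$, and $d_i\le0$ where $u_i=\overline u_i$. The critical cone $C_{\mathbf u}$ consists of the feasible directions with $\widehat J'(\mathbf u;\mathbf d)=0$.

By [17, Thm. 3.6], $\widehat J$ grows quadratically in an $L^2$ neighborhood of a stationary $\mathbf u$ in $\mathcal U_{\rm ad}$ if the Hessian of its smooth part is positive on $C_{\mathbf u}\setminus\{\mathbf 0\}$. Every rigid control is therefore a strict local minimizer in the sense of $L^2(Q)^2$.

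**Lemma 3.1.** *(i) A rigid control satisfies $u_i\in\{\underline u_i,0,\overline u_i\}$ a.e., for $i=1,2$.*

*(ii) The control $(\overline u_1\mathbf 1_E,0)$ is rigid if its adjoint state satisfies, almost everywhere,*

$$
hp>\kappa+b_3\overline u_1\ \text{ in }E,\qquad|hp|<\kappa\ \text{ in }Q\setminus E,\qquad|r|<\kappa\ \text{ in }Q.
$$

*Proof.* (i) Where $u_i$ takes any other value, the function minimized in (3.1) has derivative zero at $u_i$. The indicator function of that set thus gives a critical direction.

(ii) The conditions (3.1) hold. For feasible $\mathbf d\ne\mathbf 0$,

$$
\widehat J'(\mathbf u;\mathbf d)=\iint_E(hp-\kappa-b_3\overline u_1)|d_1|+\iint_{Q\setminus E}(\kappa|d_1|-hp\,d_1)+\iint_Q(\kappa|d_2|+r\,d_2)>0.\qquad∎
$$

### 3.2 An upper bound

**Theorem 3.2 (Upper bound).** *Suppose that (A1)–(A6) hold, and let $b_3,\varepsilon\in(0,1]$. A set of stationary controls with mutual $L^\infty$ distances at least $\varepsilon$ has at most $\exp(C(b_3\varepsilon)^{-5/n})$ elements. In particular,*

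$$
N(h,b_3)\le\exp\big(Cb_3^{-5/n}\big).
$$

*Proof.* Let $m\in\mathbb N$. By Lemma 4.1, a ball of radius $d$ in $Z_2$ splits into $2^m$ sets of $L^3$ diameter at most $Cdm^{-2/5}$. The same holds with $Z_3$ and $L^\infty$ in place of $Z_2$ and $L^3$.

We partition $\mathcal U_{\rm ad}$ in stages. Since $\mu$ and $\sigma$ are bounded in $Z_2$, there are at most $2^{2m}$ classes on each of which $(\mu,\sigma)$ varies by at most $Cm^{-2/5}$ in $L^3$. By (2.2), $(\varphi,q)$ then varies by at most $Cm^{-2/5}$ in $Z_2$. Splitting each class into $2^{2m}$ parts reduces the variation of $(\varphi,q)$ in $L^3$ to $Cm^{-4/5}$. By (2.2), the same bound holds for $(p,r)$ in $Z_3$. A last splitting into $2^{2m}$ parts reduces the variation of $(p,r)$ in $L^\infty$ to $Cm^{-6/5}$.

If $n=8$, we perform the middle stage in two steps. We first split according to $\varphi$. By (2.3), $q$ then varies by at most $Cm^{-4/5}$ in $Z_2$. Splitting according to $q$ reduces its variation in $L^3$ to $Cm^{-6/5}$. By (2.3), the last stage now yields $Cm^{-8/5}$.

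In both cases there are at most $2^{6m}$ classes, on each of which $\|(\delta p,\delta r)\|_\infty\le Cm^{-n/5}$. The minimizers in (3.1) are Lipschitz functions of $hp$ and $r$, with constant $1/b_3$. Two stationary controls in one class thus differ by at most $Cb_3^{-1}m^{-n/5}$. This is less than $\varepsilon$ for some $m\le C(b_3\varepsilon)^{-5/n}$, which proves the first claim. The second follows from Lemma 3.1(i). ∎

### 3.3 Lower bounds

The relevant curvature of the problem is

$$
a:=P'(\varphi)(p-r)\quad\text{if }n=6,\qquad\qquad a:=F'''(\varphi)\,q-b_1\quad\text{if }n=8 .
$$

We add the following assumption, which involves neither $h$ nor $b_3$.

**(L)** $F,P\in C^\infty(-1,1)$ and $\widehat\varphi_Q\in C^\infty(Q)$. For some point $z_0\in Q$,

$$
\|r[0]\|_\infty<\kappa,\qquad\overline h\,p[0](z_0)>\kappa,\qquad a[0](z_0)>0.
$$

The point values make sense by interior regularity.

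**Remark 3.3.** Assumption (L) holds in the following eradication problems. In both, $\widehat\varphi_Q\equiv-1$, $\widehat\varphi_\Omega\equiv-1$, $\alpha\chi<1$, and $F$ is given by (1.3). All functions below belong to the source $0$.

(a) Let $b_2>0$, and let $P$ be smooth with $P'>0$ on $(-1,1)$, so that $n=6$. The function $q$ solves a backward heat equation with right-hand side in $L^3(Q)$ and with the continuous, positive terminal value $b_2(\varphi(T)+1)/\beta$. Hence $q\in C^0(\overline Q)$. Duhamel's formula gives, uniformly as $t\nearrow T$,

$$
\frac{p(t)}{T-t}\to\frac{q(T)}\alpha,\qquad\frac{r(t)}{T-t}\to\chi q(T).
$$

Thus $p>r>0$ shortly before $T$. For any initial data, (L) therefore holds for every $\kappa>\|r\|_\infty$ and all sufficiently large $\overline h$.

If the initial data are constant, then (2.1) is an ordinary differential system, and the two quotients are within $O(T)$ of their limits on all of $[0,T)$. For small $T$, (L) then holds with $\overline h=1$ and every $\kappa$ in the nonempty interval $(\|r\|_\infty,p(0))$.

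(b) Let $P\equiv0$ and $b_2=0<b_1$, so that $n=8$. Take constant initial data with $\mu_0+\chi\sigma_0=F'(\varphi_0)$. The state is constant. With $\gamma:=F''(\varphi_0)+1/\alpha$, which is positive for $\varphi_0$ near $1$,

$$
q(t)=\frac{b_1(1+\varphi_0)}\gamma\big(1-e^{-\gamma(T-t)/\beta}\big),\qquad p(t)=\frac1\alpha\int_t^Tq,\qquad r=\alpha\chi p.
$$

Both $\gamma$ and $F'''(\varphi_0)/\gamma$ tend to infinity as $\varphi_0\nearrow1$. For $\varphi_0$ near $1$, (L) thus holds with $\overline h=1$ and every $\kappa\in(\alpha\chi p(0),p(0))$.

From now on we assume (L). Call a source $v$ *small* if $\|v\|_\infty\le R-1$ and $\|v\|_3\le\delta_0$. By Lemma 2.3, we can fix $\delta_0,a_0,p_{\max}>0$ and an open ball $U_0\Subset Q$ around $z_0$ such that all small $v$ satisfy

$$
\|r[v]\|_\infty<\kappa,\qquad\text{and}\qquad\kappa/\overline h\le p[v]\le p_{\max},\quad a[v]\ge a_0\quad\text{in }U_0.\tag{3.2}
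$$

Lemma 4.2 provides a nonzero $g\in C_c^\infty(\mathbb R^4)$ with $|g|\le1$, and a lattice $\Lambda\subset\mathbb R^4$ for which the translates of $g$ have disjoint supports. Let $U'$ be an open ball. A *pattern of scale $\ell$ in $U'$* is a function

$$
w(x,t)=\sum_j\epsilon_j\,g\big((x/\ell,t/\ell^2)-j\big),\qquad\epsilon_j\in\{-1,1\},\tag{3.3}
$$

where the sum runs over all $j\in\Lambda$ for which the summand is supported in $U'$. For small $\ell$, there are at least $\exp(c\ell^{-5})$ patterns. They all have the same modulus $|w|\le1$, and any two of them have opposite signs somewhere.

The next lemma, proved in the Appendix, says that every pattern reinforces itself. It raises $p$ where it adds drug, and lowers $p$ where it removes drug.

**Lemma 3.4.** *Let $U'\Subset U\subset U_0$ be open balls. Let $\mathcal V$ be a set of small sources whose restrictions to $U$ form a bounded subset of $C^m(\overline U)$ for every $m$. Then there are $c,C,\ell_0>0$ such that*

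$$
\|p[v+\lambda w]-p[v]\|_\infty\le C\lambda\ell^n,\qquad(\operatorname{sgn}w)\big(p[v+\lambda w]-p[v]\big)\ge c\lambda\ell^n\quad\text{on }\{w\ne0\}
$$

*for all $v\in\mathcal V$, all $\lambda,\ell\in(0,\ell_0]$, and all patterns $w$ of scale $\ell$ in $U'$.*

For $c>0$, let $N_c(h,b_3)$ be the number of rigid controls $\mathbf u$ with $\widehat J(\mathbf u)\ge\min_{\mathcal U_{\rm ad}}\widehat J+c$.

**Theorem 3.5 (Lower bounds).** *Suppose that (A1)–(A6) and (L) hold. There is a constant $c>0$ with the following properties.*

*(i) For every $b_3\in(0,c]$ there is a measurable $h:Q\to[0,\overline h]$ with $N_c(h,b_3)\ge\exp(cb_3^{-5/n})$.*

*(ii) Let $M:(0,1)\to[0,\infty)$ be nonincreasing with $\int_0^1M(b)^{n/5}\,db<\infty$. Then there is one measurable $h:Q\to[0,\overline h]$ such that*

$$
N_c(h,b_3)\ge\exp(M(b_3))\qquad\text{for all sufficiently small }b_3>0.
$$

*In particular, there is an $h$ for which (1.4) holds.*

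*Proof.* We show that there are constants $c_*,\Theta,\ell_0>0$ with the following property.

> **(P)** For all sequences $\theta_k>0$ and $\ell_k\in(0,\ell_0]$, $k\ge1$, with $\sum_{k\ge1}\theta_k\le\Theta$, there is a measurable $h:Q\to[0,\overline h]$ such that $N_{c_*}(h,b_3)\ge\exp(c_*\ell_k^{-5})$ whenever $k\ge1$ and $0<b_3\le c_*\theta_k\ell_k^n$.

We write $\overline u:=\overline u_1$. Where $h>0$, we prescribe the *threshold* $\tau=\kappa/h$. By Lemma 3.1(ii), the drug should be applied where $p$ exceeds $\tau$ by a margin, and withheld where $p<\tau$. Each scale $\ell_k$ will have its own thresholds. We order them so that, while one scale is in use, $p$ stays away from the thresholds of all the others.

Let $\langle s\rangle$ be the fractional part of $s$. For measurable functions $0\le d\le d'\le1$ on $Q$, we have, as $\nu\to\infty$ in $\mathbb N$,

$$
\mathbf 1_{\{d\le\langle\nu t/T\rangle<d'\}}\to d'-d\quad\text{weakly-star in }L^\infty(Q).\tag{3.4}
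$$

This is the Riemann–Lebesgue lemma for constant $d,d'$. It follows in general by approximating from both sides with simple functions.

*Step 1: A direction that orders the thresholds.* Apply Lemma 3.4 with $\mathcal V=\{0\}$, fix one nonzero pattern $W\in C_c^\infty(U_0)$, and put $\varsigma:=\operatorname{sgn}W$. Letting $\lambda\searrow0$, we see that $\varsigma\,p'[0]W$ has a positive lower bound on $\{W\ne0\}$. By Lemma 2.4(ii), we may decrease $\delta_0$ so that, for some $c_1>0$,

$$
\varsigma\,\big(p[v+sW]-p[v]\big)\ge c_1s\quad\text{on }\{W\ne0\}\tag{3.5}
$$

whenever $s\ge0$ and both $v$ and $v+sW$ are small.

Fix open balls $U'\Subset U$ and $c_2\in(0,\frac12]$ with $W\ge2c_2$ on $U$. From now on, all patterns are patterns in $U'$. Apply Lemma 3.4 again, to the set $\mathcal V$ of small sources that equal $sW$ on $U$ for some $s\in[0,1]$. Denote its constants by $c_3,C_3,\ell_0$, and decrease $\ell_0\le1$ so that

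$$
c_2(C_3+c_3)\ell_0^n\le c_1/8.\tag{3.6}
$$

We will choose a number $\theta_0>0$, and afterwards $\Theta\le\min\{\ell_0,\theta_0/2\}$. Every source occurring below is the sum of two functions. One is bounded by $2(\theta_0+\Theta)$. The other is bounded by $\overline h\,\overline u$ and vanishes outside a set of measure $C(\theta_0+\Theta)$. All these sources are therefore small if $\theta_0$ is small enough.

*Step 2: The gap in the cost.* Put

$$
\tau_0:=p\big[\theta_0W^-+\tfrac14\theta_0W\big],\qquad S_0:=\Big\{\langle\nu_0t/T\rangle<\frac{\theta_0|W|\tau_0}{\kappa\overline u}\Big\},\qquad E^\pm:=S_0\cap\{\pm W>0\}.
$$

Let $h_0:=\kappa/\tau_0$ on $S_0$ and $h_0:=0$ elsewhere, and set

$$
J^\pm:=\mathcal G(\overline uh_0\mathbf 1_{E^\pm})+\kappa\overline u|E^\pm|.
$$

By (3.4), $\overline uh_0\mathbf 1_{E^\pm}\to\theta_0W^\pm$ weakly-star as $\nu_0\to\infty$. Lemma 2.4(i) and Theorem 2.1 give

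$$
J^+-J^-\to\theta_0\int_0^1\!\!\iint_Q\big(\tau_0-p[\theta_0W^-+s\theta_0W]\big)W\,ds .
$$

By Lemma 2.4(ii), this limit equals $-\frac14\theta_0^2\iint_QW\,p'[0]W+o(\theta_0^2)$. We fix $\theta_0$ so small that it is negative. Using (3.5), we then fix $\nu_0$ so large that

$$
J^+<J^-,\qquad\varsigma\,\big(\tau_0-p[\overline uh_0\mathbf 1_{E^-}]\big)\ge c_1\theta_0/8\quad\text{on }\{W\ne0\}.\tag{3.7}
$$

These choices do not depend on the sequences in (P).

*Step 3: Inserting the scales.* Put

$$
\vartheta_k:=\frac{2p_{\max}}{\kappa\overline u}\,\theta_k,\qquad\gamma_k:=\prod_{j>k}(1-\vartheta_j),\qquad s_k:=\sum_{j>k}\theta_j,\qquad\varrho_k:=\tfrac12c_2c_3\theta_k\ell_k^n .
$$

For small $\Theta$, we have $\frac12\le\gamma_k\le1$ for all $k\ge0$. Stage $k$ will overwrite $h$ on a fraction $\vartheta_k$ of $Q$. The factor $\gamma_k$ accounts for what later stages overwrite.

An *index of level $j\ge1$* is a pair $i=(j,w)$, where $w$ is a pattern of scale $\ell_j$. We also use an auxiliary index $*$. At stage $k$ we construct a function $h_k$ and sets $E_{i,k}$, for $i=*$ and for all indices of level at most $k$. With them we associate the sources

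$$
v_{i,k}:=\gamma_k\,\overline u\,h_k\mathbf 1_{E_{i,k}}+s_kW^+ .
$$

We start from $h_0$ and $E_{*,0}:=E^-$. At all stages, $E_{*,k}\subset\{W<0\}$.

Suppose that stage $k-1$ is complete. Define

$$
\overline v_k:=v_{*,k-1}-\tfrac12\theta_kW,\qquad\tau_k^\iota:=p\big[\overline v_k+\tfrac\iota4\theta_kW\big]\quad\text{for }\iota=-1,0,1.
$$

On $U$ we have $\overline v_k=(s_k+\theta_k/2)W$, so $\overline v_k\in\mathcal V$. Let $\omega_k$ be the common modulus of the patterns of scale $\ell_k$, and put

$$
m_k^0:=2c_2\theta_k\omega_k,\qquad m_k^{\pm1}:=\theta_k\big(\tfrac12|W|-c_2\omega_k\big),\qquad d_k^\iota:=\frac{m_k^\iota\tau_k^\iota}{\kappa\overline u\gamma_k}.
$$

These functions are nonnegative, with $\sum_\iota m_k^\iota=\theta_k|W|$ and $\sum_\iota d_k^\iota\le\vartheta_k$.

For an integer $\nu_k$ still to be chosen, let $I_k:=\{(x,t)\in Q:\langle\nu_kt/T\rangle<\vartheta_k\}$. Starting at $0$, lay off three consecutive half-open intervals of lengths $d_k^\iota(x,t)$. Let $S_k^\iota\subset I_k$ be the set of points at which $\langle\nu_kt/T\rangle$ lies in the interval with label $\iota$, and let $S_k:=\bigcup_\iota S_k^\iota$. Define

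$$
h_k:=h_{k-1}\ \text{ on }Q\setminus I_k,\qquad h_k:=\kappa/\tau_k^\iota\ \text{ on }S_k^\iota,\qquad h_k:=0\ \text{ on }I_k\setminus S_k .
$$

By (3.2), $0\le h_k\le\overline h$.

Outside $I_k$, let $E_{i,k}$ agree with $E_{*,k-1}$ if $i$ has level $k$, and with $E_{i,k-1}$ otherwise. Inside $I_k$, put

$$
E_{i,k}\cap I_k:=\begin{cases}
S_k\cap\{W>0\}&\text{if $i$ has level less than }k,\\
(S_k^{-1}\cap\{W>0\})\cup(S_k^0\cap\{w>0\})\cup(S_k^1\cap\{W<0\})&\text{if }i=(k,w),\\
S_k\cap\{W<0\}&\text{if }i=*.
\end{cases}\tag{3.8}
$$

Now let $\nu_k\to\infty$ and use (3.4). Outside $I_k$, the previous set acquires the weight $\gamma_k(1-\vartheta_k)=\gamma_{k-1}$. In the three cases of (3.8), the function $\gamma_k\overline uh_k\mathbf 1_{E_{i,k}\cap I_k}$ has the weak-star limits

$$
\theta_kW^+,\qquad\theta_k\big(\tfrac12|W|+c_2w\big),\qquad\theta_kW^-.
$$

For $i=(k,w)$, set $v_{i,k-1}:=\overline v_k+c_2\theta_kw$. We then obtain, weakly-star,

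$$
v_{i,k}\to v_{i,k-1}\quad\text{for all $i$ of level at most }k,\qquad v_{*,k}\to\overline v_k-\tfrac12\theta_kW .
$$

In particular, $\tau_{k+1}^1=p[v_{*,k}-\frac14\theta_{k+1}W]$ tends uniformly to $p[\overline v_k-(\frac12\theta_k+\frac14\theta_{k+1})W]$. Only finitely many indices are involved. By Lemma 2.4(i) and (3.5), we can therefore fix $\nu_k$ so large that

$$
\|p[v_{i,k}]-p[v_{i,k-1}]\|_\infty\le2^{-k}\varrho_j\quad\text{for all $i$ of level }j\le k,\tag{3.9}
$$

and that $\varsigma\tau_k^{-1}\ge\varsigma\tau_{k+1}^1$ on $\{W\ne0\}$. This completes stage $k$.

Together with (3.5), the last requirement gives, on $\{W\ne0\}$,

$$
\varsigma\tau_1^1\ge\varsigma\tau_1^0\ge\varsigma\tau_1^{-1}\ge\varsigma\tau_2^1\ge\varsigma\tau_2^0\ge\cdots,\qquad|\tau_k^{\pm1}-\tau_k^0|\ge c_1\theta_k/4.\tag{3.10}
$$

*Step 4: Proof of (P).* We have $\sum_k|I_k|=|Q|\sum_k\vartheta_k\le C\Theta$, so almost every point lies in only finitely many $I_k$. At such a point, the sequences $h_k$ and $\mathbf 1_{E_{i,k}}$ are eventually constant. Denote their limits by $h$ and $\mathbf 1_{E_i}$. Then $E_i\subset\{h>0\}\subset\{W\neq0\}$.

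Fix $i=(k,w)$, and put $\mathbf u_i:=(\overline u\mathbf 1_{E_i},0)$ and $p_i:=p[\overline uh\mathbf 1_{E_i}]$. As $j\to\infty$, $v_{i,j}\to\overline uh\mathbf 1_{E_i}$ boundedly almost everywhere. Summing (3.9) over the stages, we find

$$
\|p_i-p[\overline v_k+c_2\theta_kw]\|_\infty\le\varrho_k .
$$

Lemma 3.4 and (3.6) now yield

$$
\|p_i-\tau_k^0\|_\infty\le c_1\theta_k/8,\qquad(\operatorname{sgn}w)(p_i-\tau_k^0)\ge\varrho_k\quad\text{on }\{w\ne0\}.\tag{3.11}
$$

Note that $\varrho_k\le c_1\theta_k/8$.

Consider a point with $h>0$. Its threshold $\tau=\kappa/h$ and its membership in $E_i$ were decided at the last stage $j$ for which it lies in $I_j$, or at stage $j=0$ if there is none. There are four cases.

- If $j>k$, or if $j=k$ and the point lies in $S_k^{-1}$, then $\varsigma(p_i-\tau)\ge\varrho_k$ by (3.10) and (3.11). By (3.8), the point belongs to $E_i$ exactly if $W>0$.
- If $1\le j<k$, or if $j=k$ and the point lies in $S_k^1$, then likewise $\varsigma(\tau-p_i)\ge\varrho_k$. The point belongs to $E_i$ exactly if $W<0$.
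- If $j=k$ and the point lies in $S_k^0$, then $(\operatorname{sgn}w)(p_i-\tau)\ge\varrho_k$ by (3.11). The point belongs to $E_i$ exactly if $w>0$.
- Let $j=0$. The functions $h\mathbf 1_{E_i}$ and $h_0\mathbf 1_{E^-}$ differ only on a set of measure at most $C\Theta$. For small $\Theta$, Lemma 2.3 and (3.7) give $\varsigma(\tau-p_i)\ge c_1\theta_0/16\ge\varrho_k$. The point belongs to $E_i$ exactly if $W<0$.

Thus $p_i\ge\tau+\varrho_k$ on $E_i$, and $0<p_i<\tau$ on $\{h>0\}\setminus E_i$. By (3.2) and Lemma 3.1(ii), $\mathbf u_i$ is rigid whenever

$$
b_3\overline u<\kappa\varrho_k/p_{\max}.
$$

By (3.11), different patterns of level $k$ give different adjoint states, and hence different controls.

It remains to compare costs. Outside a set of measure $C\Theta$, we have $h=h_0$ and $\mathbf 1_{E_i}=\mathbf 1_{E^-}$. Since $p$ is bounded, $\mathcal G$ is Lipschitz continuous in the $L^1$ norm. Hence

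$$
\widehat J(\mathbf u_i)-\widehat J(\overline u\mathbf 1_{E^+},0)\ge J^--J^+-C(\Theta+b_3).
$$

By (3.7), property (P) follows once $\Theta$ and $c_*$ are small enough.

*Step 5: Conclusion.* For (i), apply (P) with $\theta_k=2^{-k}\Theta$ and $\ell_k=(2b_3/(c_*\Theta))^{1/n}$, and use $k=1$.

For (ii), we may add $\ln(1/b)$ to $M(b)$, so that $M(b)\to\infty$ as $b\searrow0$. Put

$$
\ell_k:=\big(c_*/M(2^{-k-1})\big)^{1/5},\qquad\theta_k:=\frac{2^{-k}}{c_*\ell_k^n}=C\,2^{-k}M(2^{-k-1})^{n/5}.
$$

Since $M$ is nonincreasing, $\sum_k\theta_k\le C\int_0^1M^{n/5}<\infty$. So (P) applies to a tail of these sequences. For large $k$ and $2^{-k-1}<b_3\le2^{-k}$, it gives

$$
\ln N_{c_*}(h,b_3)\ge M(2^{-k-1})\ge M(b_3).
$$

Since $n>5$, we may take $M(b)=b^{-5/n}/\ln(1/b)$ near $0$. Together with Theorem 3.2, this proves (1.4). ∎

**Remark 3.6.** The controls of Theorem 3.5 survive any reduction of the critical cone and any strengthening of the coercivity required on it. No such modification of [17, Thm. 3.6] can therefore guarantee uniqueness, or a cost that approaches the minimum as $b_3\searrow0$. Each of these controls also stays rigid when $b_3$ is decreased further.

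**Remark 3.7.** For a fixed $h$, a small gap remains. Theorem 3.2 bounds $\ln^+N(h,\cdot)$ in weak $L^{n/5}(0,1)$. Under (L), Theorem 3.5 shows that it can dominate, near $0$, any nonincreasing function in $L^{n/5}(0,1)$. We do not know whether the logarithm in (1.4) can be removed entirely. If $P$ is constant and $b_2>0$, we obtain only the upper bound with exponent $5/6$.

## 4 Appendix

The first lemma is a parabolic case of the estimates in [4]. We include a proof for completeness.

**Lemma 4.1.** *Let $(s,s')=(2,3)$ or $(s,s')=(3,\infty)$. For every $m\in\mathbb N$, the unit ball of $Z_s$ can be covered by $2^m$ balls of $L^{s'}(Q)$ of radius $Cm^{-2/5}$.*

*Proof.* Equip $\mathbb R^D$ with the norms of the normalized counting measure, and note that $1/s-1/s'\le1/3$. By Schütt's theorem [16], the $s$-unit ball can be covered by $2^m$ balls in the $s'$-norm whose radius is

- $C2^{-m/D}$ if $m\ge D$;
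- $C\big(\frac Dm\ln(1+\frac Dm)\big)^{1/3}$ if $1\le m\le D$.

For $m=0$, the ball of radius $D^{1/3}$ about the origin suffices.

Extend $f$ from the unit ball of $Z_s$ in the space variables to a fixed cube containing $\overline\Omega$. Divide each spatial edge into $2^j$ equal parts and $(0,T)$ into $4^j$ equal parts. Let $f_j$ be the boxwise orthogonal projection of $f$ onto the functions that are affine in $x$ and constant in $t$, and put $f_{-1}:=0$. Poincaré's inequality gives $\|f-f_j\|_s\le C4^{-j}$.

Thus $f=\sum_{j\ge0}(f_j-f_{j-1})$. The $j$th summand has $L^s$ norm at most $C4^{-j}$ and lies in a space of dimension $D_j=4\cdot2^{5j}$. On this space, the Lebesgue norms are equivalent to the normalized coefficient norms, uniformly in $j$.

Given $k\in\mathbb N$, cover the possible $j$th summands by $2^{m_j}$ balls, where

$$
m_j=3(k-j+1)D_j\quad(j\le k),\qquad m_j=\lfloor2^{5k}(j-k)^{-2}\rfloor\quad(j>k).
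$$

Then $\sum_jm_j\le C2^{5k}$. The radii add up to at most

$$
C\sum_{j\le k}4^{-j}8^{j-k}+C\sum_{j>k}4^{-j}\,2^{5(j-k)/3}(j-k)\le C4^{-k},
$$

which proves the claim. ∎

We now construct $g$. Let $e^{s\Delta}$ be the heat semigroup on $\mathbb R^3$. Denote by $\mathcal D_m$ the space of smooth functions $f$ on $\mathbb R^3\times\mathbb R$ such that every partial derivative $\partial f$, of any order including zero, satisfies

$$
|(e^{s\Delta}\partial f)(x,t)|\le C_\partial\,(1+|x|^2+|t|+s)^{-m}\qquad\text{for all }s\ge0.
$$

For real $b\ne0$, put

$$
L_b:=b\,\partial_t-\Delta,\qquad(G_bf)(x,t):=\int_0^\infty(e^{s\Delta}f)(x,t-bs)\,ds.
$$

Since $|t-bs|+s\ge c(|t|+s)$, the operator $G_b$ maps $\mathcal D_m$ into $\mathcal D_{m-1}$ for $m\ge2$. Differentiating the integrand with respect to $s$ shows that $L_bG_bf=f$. Define

$$
K:=G_{-\alpha}(G_{-\beta}+G_\beta)G_\alpha\quad\text{if }n=6,\qquad K:=G_{-\alpha}G_{-\beta}G_\beta G_\alpha\quad\text{if }n=8.
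$$

**Lemma 4.2.** *There are a nonzero $g\in C_c^\infty(\mathbb R^4)\cap\mathcal D_{50}$ with $|g|\le1$, a lattice $\Lambda=L\mathbb Z^3\times L^2\mathbb Z$, and $c_g>0$ such that the $\Lambda$-translates of $g$ have disjoint supports and*

$$
(\operatorname{sgn}g(z))\,Kg(z)-\sum_{j\in\Lambda\setminus\{0\}}|Kg(z-j)|\ge c_g\qquad\text{whenever }g(z)\ne0.\tag{4.1}
$$

*Proof.* Place alternating point masses on a circle:

$$
\Xi:=\sum_{i=1}^{200}(-1)^i\delta_{z_i},\qquad z_i:=\Big(\cos\frac{i\pi}{100},\sin\frac{i\pi}{100},0,0\Big).
$$

On this circle, a polynomial of degree less than $100$ is a trigonometric polynomial of degree less than $100$. It is therefore annihilated by $\Xi$.

Let $g$ be a positive multiple of $\Xi*\phi$, where $\phi\ge0$ is a mollifier on $\mathbb R^4$. For every $t$, each $\partial g(\cdot,t)$ has vanishing moments of all orders less than $100$. The spatial derivatives of order $100$ of the heat kernel are bounded by $C(|x|^2+s)^{-103/2}$. Taylor's formula and the compactness of the support thus give $g\in\mathcal D_{50}$.

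We have $\mathcal D_3\subset L^1(\mathbb R^4)$. In the Fourier variables $(\mathbf k,\omega)$ dual to $(x,t)$, the operator $K$ acts on $g$ as multiplication by

$$
\mathsf m(\mathbf k,\omega)=\frac{\mathsf n(\mathbf k)}{(\alpha^2\omega^2+|\mathbf k|^4)(\beta^2\omega^2+|\mathbf k|^4)},
$$

where $\mathsf n=2|\mathbf k|^2$ if $n=6$ and $\mathsf n=1$ if $n=8$. This symbol is even and positive for $\mathbf k\ne0$, and $\int\mathsf m\,d\omega=C|\mathbf k|^{2-n}$. The transform $\widehat\Xi$ depends only on $\mathbf k$, is bounded, and is $O(|\mathbf k|^{100})$ at the origin. Hence $\mathsf m\widehat\Xi$ is integrable.

Its inverse transform $\Phi$ is real and continuous, and

$$
\sum_i(-1)^i\Phi(z_i)=(2\pi)^{-4}\int\mathsf m\,|\widehat\Xi|^2>0.
$$

The rotation by $\pi/100$ in the $(x_1,x_2)$ plane preserves $\mathsf m$ and maps $\Xi$ to $-\Xi$. All summands on the left are therefore equal, and so each is positive.

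The function $Kg$ is a positive multiple of $\Phi*\phi$. If the support of $\phi$ is small enough, it follows that $(\operatorname{sgn}g)Kg\ge2c_g>0$ on $\{g\ne0\}$, where we normalize $g$ so that $|g|\le1$. Since $Kg\in\mathcal D_3$, the sum in (4.1) is at most $CL^{-6}$ for large $L$. This proves the lemma. ∎

**Proof of Lemma 3.4.** Let $v\in\mathcal V$, and put $\overline y:=y[v]$, $\overline\psi:=\psi[v]$, $a:=a[v]$ and $B:=\mathbf f'(\overline y)$. Apply the interior $L^s$ and Schauder estimates for the heat equation [11, 15] repeatedly, taking the equations in their triangular order. They show that $\overline y$ and $\overline\psi$ are smooth in $U$. On compact subsets of $U$, each derivative is bounded uniformly in $v\in\mathcal V$.

*(i) Two-scale expressions.* Fix $\zeta\in C_c^\infty(U)$ with $\zeta=1$ on $U'$. For $f\in\mathcal D_3$, let $[f]$ be the sum (3.3) with $f$ in place of $g$. It is bounded independently of $\ell$ and of the signs, and $w=\zeta[g]$.

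We write $O_k$ for a finite sum of terms $\ell^{k'}A\,[f]$ with $k'\ge k$, of the following kind.

- The coefficient $A$ is smooth, supported in $\operatorname{supp}\zeta$, and independent of $\ell$ and of the signs. Each of its derivatives is bounded uniformly in $v\in\mathcal V$.
- The profile $f$ arises from $g$ by differentiations and by applications of operators $G_b$.

No profile below involves more than $41$ such applications. Hence all profiles lie in $\mathcal D_3$, and $\|O_k\|_\infty\le C\ell^k$. A spatial derivative lowers the order by at most one, and a time derivative by at most two. The product rule gives

$$
L_b\big(\ell^{k+2}A\,[G_bf]\big)=\ell^kA\,[f]+O_{k+1}.\tag{4.2}
$$

*(ii) The linearized state.* If $(\xi,\eta,\rho)=(O_{k+4},O_{k+2},O_{k+4})$, then

$$
(\mathcal A-B)(\xi,\eta,\rho)=\big(L_\beta\xi-\eta,\ L_\alpha\eta,\ L_1\rho+\chi\Delta\xi-P(\overline\varphi)\eta\big)+(O_{k+4},O_{k+2},O_{k+4}).
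$$

Given a right-hand side of type $(O_{k+2},O_k,O_{k+2})$, use (4.2) to determine $\eta$, then $\xi$, then $\rho$. The residual is of the same type, with $k+1$ in place of $k$.

Start from the right-hand side $(0,-w,0)$, perform this step for $k=0,\dots,8$, and add the results. Each step adds at most three operators $G_b$ to a profile. We obtain $\widetilde y=(\xi,\eta,\rho)$ with $(\mathcal A-B)\widetilde y=(0,-w,0)+O_9$ and

$$
\eta=-\ell^2\zeta[G_\alpha g]+O_3,\qquad\xi=-\ell^4\zeta[G_\beta G_\alpha g]+O_5,\qquad\rho=O_4 .
$$

*(iii) The linearized adjoint state.* From the definition of $\mathcal H$,

$$
\mathcal H_{yy}(\overline y,\overline\psi)\,\widetilde y=\begin{cases}(-a\eta+O_4,\ -a\xi,\ a\xi)&\text{if }n=6,\\(-a\xi,\ 0,\ 0)&\text{if }n=8.\end{cases}
$$

This is of type $(O_k,O_{k+2},O_{k+2})$ with $k=n-4$. For $\widetilde\psi=(\widetilde q,\widetilde p,\widetilde r)=(O_{k+2},O_{k+4},O_{k+4})$, we have

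$$
(\mathcal A^*-B^\top)\widetilde\psi=\big(L_{-\beta}\widetilde q,\ L_{-\alpha}\widetilde p-\widetilde q,\ L_{-1}\widetilde r-\chi\widetilde q\big)+(O_{k+2},O_{k+4},O_{k+4}).
$$

We proceed as before for $k=n-4,\dots,8$, determining $\widetilde q$ first. There are at most seven steps, and each adds at most two operators $G_b$. The result satisfies $(\mathcal A^*-B^\top)\widetilde\psi=\mathcal H_{yy}(\overline y,\overline\psi)\widetilde y+O_9$, with $\widetilde\psi=O_{n-2}$.

The leading term of $\widetilde q$ is $\ell^4a\zeta[G_{-\beta}G_\alpha g]$ if $n=6$, and $\ell^6a\zeta[G_{-\beta}G_\beta G_\alpha g]$ if $n=8$. In both cases, the second equation gives

$$
\widetilde p=\ell^na\zeta\,[Kg]+O_{n+1}.\tag{4.3}
$$

*(iv) The nonlinear error.* Put

$$
Y:=\overline y+\lambda\widetilde y,\qquad\Psi:=\overline\psi+\lambda\widetilde\psi,\qquad\mathcal E:=\lambda\ell^n(\lambda+\ell).
$$

Let $(y,\psi)$ be the exact solution for the source $v+\lambda w$. The corrections $\widetilde y,\widetilde\psi$ are supported in $\operatorname{supp}\zeta$. For small $\ell_0$, the first component of $Y$ stays in a fixed compact subset of $(-1,1)$.

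Both $\mathbf f$ and $\mathcal H_y$ are affine in $(\mu,\sigma)$, and $\mathcal H_y$ is affine in $\psi$. Their first-order Taylor remainders at $(\overline y,\overline\psi)$ are thus bounded by

$$
C\lambda^2|\widetilde y|\,(|\xi|+|\widetilde\psi|)\le C\lambda^2\ell^6.
$$

If $n=8$, the only nonlinear terms are $F'(\varphi)$ and $F''(\varphi)q$, and the bound improves to $C\lambda^2|\xi|(|\xi|+|\widetilde q|)\le C\lambda^2\ell^8$. Since $n+1\le9$, we get in both cases

$$
\|\mathcal AY-\mathbf f(Y)+(0,v+\lambda w,0)\|_\infty+\|\mathcal A^*\Psi-\mathcal H_y(Y,\Psi)\|_\infty\le C\mathcal E.
$$

Lemma 2.2 gives $\|y-Y\|_{Z_3}\le C\mathcal E$. It follows that

$$
\mathcal A^*(\psi-\Psi)=\mathbf f'(y)^\top(\psi-\Psi)+f,\qquad|f|\le C(1+|\overline q|)\,\mathcal E,\qquad\|(\psi-\Psi)(T)\|_V\le C\mathcal E.
$$

Lemma 2.2 yields $\|\psi-\Psi\|_{Z_2}\le C\mathcal E$. Applied once more to the last two equations, whose terminal values vanish, it bounds the last two components in $Z_3$ by $C\mathcal E$. With (4.3), we arrive at

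$$
\big\|p[v+\lambda w]-p[v]-\lambda\ell^na\zeta[Kg]\big\|_\infty\le C\lambda\ell^n(\lambda+\ell).
$$

This proves the upper estimate. On $\{w\ne0\}$, we have $\zeta=1$ and $a\ge a_0$, and (4.1) gives $(\operatorname{sgn}w)[Kg]\ge c_g$. The lower estimate follows if $\ell_0$ is small enough. ∎
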